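\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cG}{\mathcal{G}}

\title{\bf False Edges in Adversarially Perturbed Precision Matrix Estimation:\\ Heteroscedasticity as Gaussian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scale-adaptive, adversarially perturbed precision matrix estimator of \citet{xie2026} was proposed as an improvement on the graphical lasso for heteroscedastic data. This paper asks which graph each estimator selects when the scales of the variables are unequal. The answer is combinatorial. Under weak dependence, the perturbed estimator can join two variables only if a true path connects them through variables of smaller scale than \emph{both}, whereas for the graphical lasso it is enough that these be smaller than \emph{one} of the two. This holds in finite samples, in high dimensions and for all scales, and both rules are sharp. For widely separated scales we determine the two selected graphs for almost every model, with no incoherence condition. The perturbed estimator performs Gaussian elimination in the order of increasing variance, with one lasso problem per step, while the graphical lasso selects the transitive closure of the elimination tree. The gap between the two rules is thus the gap between treewidth and treedepth. Finally, we give a Markov chain that the perturbed estimator recovers in suitable units and that the graphical lasso cannot recover consistently in any units, even with oracle tuning.
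\end{abstract}

\section{Introduction}\label{sec:intro}
The nonzero off-diagonal entries of a Gaussian precision matrix form the conditional independence graph. This graph does not depend on the units in which the variables are measured, but most penalized estimates of it do.

Let $\bm{x}^1,\ldots,\bm{x}^n$ be independent draws from $\mathcal{N}(\bm{0},\Sigma)$ on $\mathbb{R}^d$. Write $\bar A$ for their second-moment matrix, $\sigma_i=\sqrt{\Sigma_{ii}}$ for the scale of variable $i$, and $G$ for the graph of $\Sigma^{-1}$. By bounding the worst-case likelihood under $\ell_\infty$-perturbations of size $\delta$, \citet{xie2026} arrives at the convex surrogate
\begin{equation}\label{eq:estimator}
\widetilde C=\arg\min_{C\succ0}\Big\{-\log\det C+\tr(\bar AC)+\sum_{i\ne j}\hat\lambda_{ij}|C_{ij}|\Big\},\qquad \hat\lambda_{ij}=\delta(\hat\omega_i+\hat\omega_j)+\delta^2,
\end{equation}
where $\hat\omega_i$ is the sample mean of $|\bm{x}_i|$. We call $\widetilde C$ the \emph{perturbed estimator}. The graphical lasso $\check C$ is the same program with $\hat\lambda_{ij}\equiv\lambda$. As in Xie's selection theory and experiments, the diagonal is not penalized.

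Xie compares the two estimators through upper bounds on their incoherence parameters, which grow like $\kappa$ and $\kappa^2$ in the scale ratio $\kappa=\sigma_{\max}/\sigma_{\min}$. Both bounds become vacuous when $\kappa$ is large, which is the case that motivates the method. We therefore ask: \emph{which graph does the perturbed estimator select when the scales are very unequal, and can it do anything that rescaling the data before the graphical lasso cannot?}

The answer depends on how the scales are arranged along the graph. For $L\geq1$ and $\star\in\{\min,\max\}$, define
\begin{equation}\label{eq:graphs}
G^\star_L=\left\{\{i,j\}:\ \begin{array}{l}\text{some path of $G$ from $i$ to $j$ has}\\ L\sigma_v<\star(\sigma_i,\sigma_j)\text{ at every interior vertex }v\end{array}\right\},
\end{equation}
and put $G^\star=G_1^\star$. Then $G\subseteq G^{\min}_L\subseteq G^{\max}_L$.

When the dependence is weak, we prove that the perturbed estimator selects a subgraph of $G^{\min}_L$ and the graphical lasso a subgraph of $G^{\max}_L$. No bound on $\kappa$ is needed.

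When the scales are widely separated, we prove the reverse inclusions for almost every model, weakly dependent or not. If the scales are also distinct, we identify both selected graphs exactly. In that case $G^{\min}$ is the graph filled in by Gaussian elimination in the order of increasing variance, and $G^{\max}$ is the transitive closure of the elimination tree. The difference can be extreme: on a Markov chain with rapidly decreasing scales, the perturbed estimator returns the chain and the graphical lasso returns the complete graph. Table~\ref{tab} in Section~\ref{sec:examples} summarizes the comparison.

Lastly, we show that rescaling cannot reproduce this advantage.

\subsection{Related Work}
\textit{\textbf{Scale Dependence}}:

The closest work is \citet{xie2026}, whose Theorem 3.4 gives sign consistency of \eqref{eq:estimator} under a weighted form of the incoherence condition of \citet{ravikumar2011}. \citet{carter2024} show that the graph selected by the graphical lasso changes with the units and that standardization can be harmful. \citet{carter2026} observes that high-variance variables are often selected as hubs, and the graph $G^{\max}$ makes this observation exact. Proposed remedies include working with the correlation matrix \citep{rothman2008}, nodewise tuning \citep{nguyen2026}, and a nonconvex penalty on partial correlations \citep{carter2024}, whose irrepresentable condition is derived by \citet{bogdan2025}. For directed graphs, \citet{reisach2021} point out that some learning algorithms exploit the order of the marginal variances. We know of no earlier description of the false edges that unequal scales produce.

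\textit{\textbf{Structure of the Selected Graph}}:

\citet{meinshausen2008} gives a four-variable model, in fixed units, on which the graphical lasso is inconsistent although neighborhood selection \citep{meinshausen2006} is consistent. Further failures are reported by \citet{heinavaara2016}. Exact descriptions of the selected graph are known for its connected components \citep{witten2011,mazumder2012} and in regimes where it agrees with thresholding \citep{fattahi2019}. Our upper bounds use the primal-dual witness method of \citet{wainwright2009} and \citet{ravikumar2011}, applied to a graph larger than the true one. The combinatorics of fill-in and elimination trees is classical \citep{rose1976,liu1990,bodlaender1995}. It is familiar in estimators that are built from an ordering of the variables \citep{raskutti2018}, but problem \eqref{eq:estimator} is given no ordering.

\subsection{Notations and Definitions}
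We write $\Sigma=DRD$ with $D=\diag(\sigma_1,\ldots,\sigma_d)$, and $\Omega=R^{-1}$. The sample versions are $\hat\sigma_i=\bar A_{ii}^{1/2}$, $\hat D$, and $\hat R=\hat D^{-1}\bar A\hat D^{-1}$. Throughout, $d\geq2$. A graph on $\{1,\ldots,d\}$ is identified with its edge set. For a symmetric matrix $X$, we put $\cG(X)=\{\{i,j\}:i\ne j,\ X_{ij}\ne0\}$, so that $G=\cG(\Omega)$. A selected pair outside $G$ is a \emph{false edge}. The distance in $G$ is $\dist(i,j)$, set to $d$ for vertices in different components. $\|X\|_\infty$ is the largest absolute row sum of $X$, and $\|X\|_{\max}$ is its largest absolute entry. $\bm{e}_i$ is a standard basis vector, and $\sign(0)=0$. Vectors indexed by a subset of $\{1,\ldots,d\}$ are padded with zeros when needed.

\subsection{Organization of this Paper}
Section~\ref{sec:confine} confines the false edges in finite samples. Section~\ref{sec:exact} determines the selected graphs under strong heteroscedasticity. Section~\ref{sec:rescale} compares the perturbed estimator with all rescalings of the graphical lasso. Examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the appendix.

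\section{High-dimensional Confinement of False Edges}\label{sec:confine}
In this section, we show that the two estimators stay inside the graphs \eqref{eq:graphs}. The only assumption concerns the correlation matrix, so it is unaffected by a change of units.

\begin{assumption}[Weak Dependence]\label{ass:weak}
$\|R-I\|_\infty\le 1/(30L)$ for some $L\geq1$.
\end{assumption}

\begin{theorem}[Confinement]\label{thm:confine}
There is a universal constant $c_0$ with the following property. Let Assumption~\ref{ass:weak} hold, let $\tau>2$, and let $n\geq c_0\tau\log d$. With probability at least $1-d^{2-\tau}$, the following statements hold simultaneously for all
\[
\delta\geq c_0\sigma_{\max}\sqrt{\frac{\tau\log d}{n}},\qquad \lambda\geq c_0\sigma^2_{\max}\sqrt{\frac{\tau\log d}{n}}.
\]
\begin{itemize}
\item[(i)] $\cG(\widetilde C)\subseteq G_L^{\min}$ and $\cG(\check C)\subseteq G_L^{\max}$.
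\item[(ii)] The quantity $(3L)^{\dist(i,j)-1}$ is at most $c_0\kappa$ for $\{i,j\}\in\cG(\widetilde C)$, and at most $c_0\kappa^2$ for $\{i,j\}\in\cG(\check C)$.
\item[(iii)] $\|\hat D\widetilde C\hat D-\Omega\|_{\max}\le c_0\delta/\sigma_{\min}$ and $\|\hat D\check C\hat D-\Omega\|_{\max}\le c_0\lambda/\sigma^2_{\min}$.
\end{itemize}
\end{theorem}

Parts (i) and (iii) immediately give the following consequence.

\begin{corollary}[Model Selection Consistency]\label{cor:consistency}
In the setting of Theorem~\ref{thm:confine}, suppose $G_L^{\min}=G$, and let $\Omega_{\min}=\min_{\{i,j\}\in G}|\Omega_{ij}|$. If $\delta=c_0\sigma_{\max}\sqrt{\tau\log d/n}$ and
\[
n>c_0^4\,\kappa^2\,\Omega_{\min}^{-2}\,\tau\log d,
\]
then $\sign(\widetilde C)=\sign(\Sigma^{-1})$ with probability at least $1-d^{2-\tau}$.
\end{corollary}

The condition $G_L^{\min}=G$ holds whenever $\kappa\le L$. It also holds for arbitrarily large $\kappa$ if, for instance, $G$ is a band graph with monotone scales, or a tree whose scales decrease away from a root. For comparison, Theorem 3.4 of \citet{xie2026}, which assumes incoherence in place of weak dependence, requires a sample size of order at least $\kappa^{16}\log d$ times the squared maximum degree.

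\begin{remark}
If $\kappa\le L$, neither estimator has a false edge, and this order of $L$ is optimal for both. Take a three-variable chain with adjacent correlations $\rho>0$, so that $\|R-I\|_\infty=2\rho$, and with scales $(\kappa,1,\kappa)$. By Lemma~\ref{lem:limit} below, the false edge is selected asymptotically once $\kappa>(1-\rho)/\rho$ for the perturbed estimator, and once $\kappa>1/(2\rho)$ for the graphical lasso. Under weak dependence the two methods therefore tolerate the same worst-case scale ratio, up to a constant. The contrast between $\kappa$ and $\kappa^2$ enters instead through part (ii), which bounds the length of the false edges.
\end{remark}

\section{The Selected Graph under Strong Heteroscedasticity}\label{sec:exact}
In this section, we drop weak dependence and determine the selected graphs when the scales are far apart.

We fix $d$ and real exponents $\nu_1,\ldots,\nu_d$, and take
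\[
\sigma_i=t^{\nu_i},\qquad t>1.
\]
The graphs $G^{\min}$ and $G^{\max}$ do not depend on $t$. The tuning parameters satisfy
\begin{equation}\label{eq:tuning}
\delta_n,\lambda_n\to0,\qquad \sqrt n\,\delta_n,\ \sqrt n\,\lambda_n\to\infty.
\end{equation}
A property holds \emph{eventually} if there is $t_0$ such that, for each fixed $t\geq t_0$, its probability tends to one as $n\to\infty$. Let $\mathcal{P}_G$ be the convex cone of matrices $\Theta\succ0$ with $\cG(\Theta)\subseteq G$. A statement holds for \emph{almost every model} if it holds when $R$ is the correlation matrix of $\Theta^{-1}$, for Lebesgue-almost every $\Theta\in\mathcal{P}_G$.

\subsection{Sharpness of the Two Rules}
We first show that every pair in $G^{\min}$, respectively $G^{\max}$, is in fact selected.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every graph $G$, all exponents $\nu_i$, and almost every model, the following statements hold eventually.
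\begin{itemize}
\item[(i)] $\cG(\widetilde C)\supseteq G^{\min}$ and $\cG(\check C)\supseteq G^{\max}$.
\item[(ii)] If $\|R-I\|_\infty\le1/30$, then $\cG(\widetilde C)=G^{\min}$ and $\cG(\check C)=G^{\max}$.
\item[(iii)] If the exponents are distinct, then $\cG(\check C)=G^{\max}$, with no condition on $\|R-I\|_\infty$.
\end{itemize}
\end{theorem}

By part (iii), the output of the graphical lasso is determined by the true graph and the order of the variances alone. In particular, the variable with the largest variance is joined to its entire connected component.

\subsection{Gaussian Elimination with a Lasso at Each Step}
We now give the counterpart of part (iii) for the perturbed estimator. Let the exponents be distinct, and number the variables so that $\nu_1>\cdots>\nu_d$. Define
\[
P_k=\{j<k:\{j,k\}\in G^{\min}\},\qquad \bm{\beta}_k=R_{P_kP_k}^{-1}R_{P_kk},\qquad \bm{g}_k=\bm{e}_k-\bm{\beta}_k,\qquad \theta_k=\bm{g}_k^\top R\bm{g}_k .
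\]
Start from the signs $s_{ij}=\sign(\Omega_{ij})$, $i\neq j$, and carry out the following steps for $k=d,d-1,\ldots,2$.
\begin{enumerate}
\item Put $Q_k=\{j<k:s_{jk}\ne0\}$. Among vectors supported on $\{1,\ldots,k-1\}$, let $\bm{\gamma}_k$ minimize
\begin{equation}\label{eq:lasso}
\frac12\bm{\gamma}^\top R\bm{\gamma}+\sum_{j\in Q_k}s_{jk}\gamma_j+\sum_{j\notin Q_k}|\gamma_j|,
\end{equation}
and let $N_k$ be the union of $Q_k$ and the support of $\bm{\gamma}_k$.
\item Replace every $s_{ij}$ that is still zero by the sign of the $(i,j)$ entry of
\begin{equation}\label{eq:V}
V_k=\bm{g}_k\bm{\gamma}_k^\top+\bm{\gamma}_k\bm{g}_k^\top-\frac{2[R\bm{\gamma}_k]_k}{\theta_k}\,\bm{g}_k\bm{g}_k^\top .
\end{equation}
\end{enumerate}

\begin{theorem}[Elimination]\label{thm:elim}
For distinct exponents and almost every model, $N_k\supseteq P_k$ for all $k$, and eventually
\[
\cG(\widetilde C)=\bigcup_{k=2}^dF_k,\qquad F_k=\big\{\{i,j\}:i\in P_k\cup\{k\},\ j\in N_k,\ i\ne j\big\}.
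\]
This graph equals $G^{\min}$ if and only if $N_k=P_k$ for all $k$. A sufficient condition is
\begin{equation}\label{eq:nodewise}
\|R_{P_kP_k}^{-1}R_{P_kj}\|_1<1\qquad\text{for all }j<k\text{ with }j\notin P_k .
\end{equation}
\end{theorem}

When $N_k=P_k$, step $k$ removes the remaining variable of smallest variance and joins all of its neighbors, as Gaussian elimination does. Any further false edges originate from the ordinary lasso problems \eqref{eq:lasso}.

\begin{corollary}[Exact Criterion for Consistency]\label{cor:criterion}
Let the exponents be distinct. For every model, eventually $\sign(\widetilde C)=\sign(\Sigma^{-1})$ provided that
\begin{equation}\label{eq:criterion}
G^{\min}=G\quad\text{and}\quad \big|R_{jP_k}R_{P_kP_k}^{-1}\sign(\Omega_{P_kk})\big|<1\ \text{ for all }j<k\text{ with }j\notin P_k.
\end{equation}
For almost every model, \eqref{eq:criterion} is also necessary.
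\end{corollary}

The first condition says that increasing variance is a perfect elimination ordering, which forces $G$ to be chordal. The second is an irrepresentable condition for a single regression \citep{meinshausen2006,zhao2006}. It takes the place of the condition on $\Sigma\otimes\Sigma$ that governs the graphical lasso.

\begin{remark}
The additive form of the penalty is what produces $G^{\min}$. Consider the weights $\hat\lambda_{ij}=\lambda(\hat\sigma_i^{1-p}\hat\sigma_j^{1-p'}+\hat\sigma_i^{1-p'}\hat\sigma_j^{1-p})$ with $p\geq p'\geq0$ and $p>0$. If $p'=0$, the limit problem is that of the perturbed estimator with $t^p$ in place of $t$. If $p'>0$, the proofs of Theorem~\ref{thm:sharp}(i) and (iii) for the graphical lasso apply unchanged, and $G^{\max}$ is selected.
\end{remark}

\section{Comparison with the Rescaled Graphical Lasso}\label{sec:rescale}
In this section, we answer the second half of our question. We allow the graphical lasso any positive rescaling of the variables and any penalty, both chosen with knowledge of the data and of the true model.

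\begin{theorem}[Separation]\label{thm:separation}
Let $d=8m$, and let $R$ be the correlation matrix of the Markov chain on $1,\ldots,d$ with $R_{i,i+1}=0.4$ if $4$ divides $i$ and $R_{i,i+1}=0.9$ otherwise.
\begin{itemize}
\item[(i)] If $\sigma_i=t^{-i}$ with $t\geq20$ and \eqref{eq:tuning} holds, then $\mathbb{P}(\cG(\widetilde C)=G)\to1$.
\item[(ii)] Let $\mathcal{E}_n$ be the event that the graphical lasso selects $G$ for some positive rescaling of the variables and some $\lambda>0$. Then $\limsup_{n\to\infty}\mathbb{P}(\mathcal{E}_n)\le(63/64)^m$.
\end{itemize}
\end{theorem}

Already for $d=8$, no rule for choosing the units and the penalty makes the graphical lasso consistent. This strengthens the conclusion of \citet{meinshausen2008} from one system of units to all of them. Part (i) uses only the order of the chain.

\section{Examples}\label{sec:examples}
In this section, we evaluate the two graphs in several cases.

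For distinct scales, the definition of $G^{\min}$ is the path characterization of the filled graph \citep{rose1976}, and $G^{\max}$ joins each vertex to its ancestors in the elimination forest \citep{liu1990}. Minimized over all orders, their clique numbers are the treewidth of $G$ plus one and the treedepth of $G$, respectively \citep{bodlaender1995}.

\begin{example}[Forests]
If $G$ is a forest, then \eqref{eq:nodewise} holds for every order. Indeed, $P_k$ is the set of outside neighbors of a subtree. A vertex $j<k$ outside $P_k$ is either in another component or separated from the rest of $P_k$ by a single $p\in P_k$, so the norm in \eqref{eq:nodewise} is $0$ or $|R_{jp}|$. Hence, for distinct exponents and almost every model, the selected graphs are eventually $G^{\min}$ and $G^{\max}$.

On a path with scales in uniformly random order, a pair at distance $h$ lies in $G^{\min}$ with probability $2/(h(h+1))$ and in $G^{\max}$ with probability $2/(h+1)$. Summing over the $d-h$ such pairs and over $h\geq2$ gives the last row of Table~\ref{tab}.
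\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
\hline
 & Perturbed, $G^{\min}$ & Graphical lasso, $G^{\max}$\\
\hline
Structure & filled graph & closure of elimination forest\\
Least clique number & treewidth $+\,1$ & treedepth\\
False edges, monotone path & $0$ & $(d-1)(d-2)/2$\\
Mean false edges, random path & $\sim d$ & $\sim2d\log d$\\
\hline
\end{tabular}
\caption{The Two Graphs for Distinct Scales}
\label{tab}
\end{table}

\begin{example}[Meinshausen's Model]
Let $R_{12}=R_{13}=R_{24}=R_{34}=\rho>0$, $R_{23}=0$ and $R_{14}=2\rho^2$, so that $\{1,4\}$ is the only missing edge. With unit variances, the graphical lasso is inconsistent for $\rho>\sqrt{3/2}-1\approx0.22$ \citep{meinshausen2008}. If $\nu_2>\nu_3>\nu_1>\nu_4$, condition \eqref{eq:criterion} reads $2\rho<1$. The perturbed estimator then attains the threshold of neighborhood selection.
\end{example}

\begin{example}[Two Scales]
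The simulations of \citet{xie2026} take $d=30$ and inflate the first five variables. Idealize this as two levels of scale. Then $G^{\min}$ and $G^{\max}$ have $0$ and $47$ false edges in the $AR(2)$ model, $1$ and $49$ in the circle model, and none in the star model. The sample sizes there are too small for our theorems to apply, but the pattern agrees with the reported results: the unstandardized graphical lasso comes close to the perturbed estimator only for the star.
\end{example}

\section{Discussion}\label{sec:discussion}
The benefit of the scale-adaptive penalty depends on how the variances are arranged along the graph. Along a perfect elimination ordering, strong heteroscedasticity is harmless under \eqref{eq:criterion} and can even restore consistency. On a non-chordal graph, widely separated distinct scales produce false edges in every order, for almost every model.

Our results have limits. Section~\ref{sec:exact} keeps $d$ fixed and gives no value for $t_0$. For tied exponents and strong dependence, we prove only the inclusions in Theorem~\ref{thm:sharp}(i). The constant in Assumption~\ref{ass:weak} is not optimized. The scale ratio in Theorem~\ref{thm:separation}(i) is very large, so that theorem separates the two penalties in principle and does not recommend a choice of units for small samples. A quantitative version of Theorem~\ref{thm:sharp} in growing dimension would be of interest.

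\appendix
\section{Preliminaries}\label{app:prelim}
The substitution $K=\hat DC\hat D$ preserves signs and turns either estimator into the solution of
\begin{equation}\label{eq:std}
\min_{K\succ0}\Big\{-\log\det K+\tr(\hat RK)+\sum_{i\ne j}\Lambda_{ij}|K_{ij}|\Big\},\qquad \Lambda_{ij}=\frac{\hat\lambda_{ij}}{\hat\sigma_i\hat\sigma_j}>0.
\end{equation}
For a graph $H$, the \emph{$H$-restricted} problem adds the constraint $\cG(K)\subseteq H$. For small $\varepsilon>0$, the last two terms in \eqref{eq:std} are at least $\tr\{((1-\varepsilon)\hat R+\varepsilon I)K\}\geq\varepsilon\,\tr K$. The objective is thus coercive and strictly convex, and the restricted problem has a unique solution. With $W=K^{-1}$, it is characterized by $W_{ii}=1$ and, for $\{i,j\}\in H$,
\begin{equation}\label{eq:kkt}
|W_{ij}-\hat R_{ij}|\le\Lambda_{ij},\qquad W_{ij}-\hat R_{ij}=\Lambda_{ij}\sign(K_{ij})\ \text{ if }K_{ij}\ne0 .
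\end{equation}
It solves the unrestricted problem if the inequality in \eqref{eq:kkt} also holds off $H$.

We use the global Markov property \citep{lauritzen1996} in the following form. If $M\succ0$, $\cG(M^{-1})\subseteq H$, and every path of $H$ between $j,k\notin A$ meets $A$, then $M_{jk}=M_{jA}M_{AA}^{-1}M_{Ak}$. We then say that $A$ separates $j$ from $k$ in $H$. The set $A$ may be empty.

\begin{lemma}[Separator Identity]\label{lem:sep}
Let $H\supseteq G$, let $A$ separate $j$ from $k$ in $H$, and write $\bm{\alpha}_j(M)=M_{AA}^{-1}M_{Aj}$. If $W\succ0$ and $\cG(W^{-1})\subseteq H$, then
\begin{equation}\label{eq:sep}
(\bm{e}_j-\bm{\alpha}_j(W))^\top(W-R)(\bm{e}_k-\bm{\alpha}_k(R))=0 .
\end{equation}
If $U$ is symmetric, $\cG(U)\subseteq H$ and $Z=-RUR$, then
\begin{equation}\label{eq:seplin}
(\bm{e}_j-\bm{\alpha}_j(R))^\top Z(\bm{e}_k-\bm{\alpha}_k(R))=0 .
\end{equation}
\end{lemma}
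\begin{proof}
By the Markov property, $W(\bm{e}_j-\bm{\alpha}_j(W))$ vanishes on $A\cup\{k\}$, and $R(\bm{e}_k-\bm{\alpha}_k(R))$ vanishes on $A\cup\{j\}$. This gives \eqref{eq:sep}. For \eqref{eq:seplin}, take $W=(\Omega+\varepsilon U)^{-1}=R+\varepsilon Z+O(\varepsilon^2)$, divide by $\varepsilon$, and let $\varepsilon\to0$.
\end{proof}

\begin{lemma}[Separators of Large Scale]\label{lem:graph}
Let $\star\in\{\min,\max\}$, $\{j,k\}\notin G_L^\star$, and $m=\star(\sigma_j,\sigma_k)$. Then $A=\{a\ne j,k:L\sigma_a\geq m\}$ separates $j$ from $k$ in $G_L^\star$.
\end{lemma}
\begin{proof}
Suppose that a path of $G_L^\star$ from $j$ to $k$ avoids $A$. It has at least one interior vertex, and every interior vertex $v$ has $\sigma_v\le L\sigma_v<m$. Each edge $\{a,b\}$ of the path satisfies $\star(\sigma_a,\sigma_b)\le m$. For $\star=\min$ this is because one of $a,b$ is interior, and for $\star=\max$ it is because all scales on the path are at most $m$. Replace each edge by a path of $G$ as in \eqref{eq:graphs}. We obtain a walk in $G$ from $j$ to $k$ on which every vertex $v\neq j,k$ has $L\sigma_v<m$. The walk contains a path, so $\{j,k\}\in G_L^\star$, a contradiction.
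\end{proof}

\section{Proof of Theorem~\ref{thm:confine}}
Put $q=3L\geq3$, so that $\|R-I\|_\infty\le1/(10q)$. The three lemmas below are deterministic and assume
\begin{equation}\label{eq:noise}
|\hat R_{ij}-R_{ij}|\le\Lambda_{ij}/2\qquad\text{for all }i\ne j .
\end{equation}
We use the norm $\|X\|_{(q)}=\max_i\sum_jq^{\dist(i,j)}|X_{ij}|$, which is submultiplicative by the triangle inequality. For a restricted solution $K$, write
\[
W=K^{-1},\qquad E=W-R,\qquad \hat B=I-\diag(K)^{-1}K,\qquad B=I-\diag(\Omega)^{-1}\Omega .
\]
The matrices $E$, $\hat B$ and $B$ have zero diagonals.

\begin{lemma}[A Priori Bound]\label{lem:apriori}
For every graph $H$, the $H$-restricted solution satisfies $\|W-I\|_\infty\le1/(6q)$ and $\|\hat B\|_{(q)}\le9/65$. Moreover, $\|B\|_{(q)}\le3/29$, and for every set $A$ and every $j\notin A$,
\begin{equation}\label{eq:alpha}
\|\bm{\alpha}_j(W)\|_1\le\frac{3}{17q},\qquad \|\bm{\alpha}_j(R)\|_1\le\frac{3}{29q}.
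\end{equation}
\end{lemma}
\begin{proof}
If $M$ is symmetric and $\|M-I\|_\infty\le r<1$, the Neumann series gives $\|\bm{\alpha}_j(M)\|_1\le r/(1-r)$. This proves the second bound in \eqref{eq:alpha}. Row $j$ of $B$ is $\bm{\alpha}_j(R)$ for $A=\{j\}^c$, and it is supported on the neighbors of $j$. Hence $\|B\|_{(q)}\le3/29$. Off the diagonal, $R=BR$. Therefore $\|R-I\|_{(q)}\le\frac3{29}(1+\|R-I\|_{(q)})$, that is, $\|R-I\|_{(q)}\le3/26$.

Let $a=\|W-I\|_{(q)}$ and $b=\|\hat B\|_{(q)}$. Off the diagonal, $W=\hat BW=\hat B+\hat B(W-I)$, so $a\le b(1+a)$. If $\hat B_{ij}\ne0$, its sign is opposite to that of $K_{ij}$, and \eqref{eq:kkt} and \eqref{eq:noise} give
\[
\sign(\hat B_{ij})W_{ij}=\sign(\hat B_{ij})\hat R_{ij}-\Lambda_{ij}\le|R_{ij}| .
\]
Thus $|\hat B_{ij}|\le|R_{ij}|+|[\hat B(W-I)]_{ij}|$ for all $i\ne j$, and so $b\le3/26+ab$. Consequently,
\begin{equation}\label{eq:boot}
a\le\frac16\quad\Longrightarrow\quad b\le\frac9{65}\ \text{ and }\ a\le\frac{9}{65}\cdot\frac76<\frac16 .
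\end{equation}

Now replace $\Lambda$ by $u\Lambda$ with $u\geq1$. This preserves \eqref{eq:noise}, and hence \eqref{eq:boot}. The solution is continuous in $u$, because it is unique and the objectives are jointly continuous and uniformly coercive. For large $u$ it equals $I$, so $a=0$. By \eqref{eq:boot}, $a$ never equals $1/6$, and therefore $a<1/6$ at $u=1$. Finally, $\|W-I\|_\infty\le a/q\le1/(6q)\le1/18$, which gives the first bound in \eqref{eq:alpha}.
\end{proof}

\begin{lemma}[Strict Dual Feasibility]\label{lem:dual}
Let $H\supseteq G$. Suppose that every pair $\{j,k\}\notin H$ with $\Lambda_{jk}\le3/(5q)$ is separated in $H$ by a set $A$ such that
\[
\Lambda_{aj},\Lambda_{ak}\le q\Lambda_{jk}\quad(a\in A),\qquad \Lambda_{ab}\le q^2\Lambda_{jk}\quad(a,b\in A,\ a\ne b).
\]
Then the solution of \eqref{eq:std} has its graph in $H$.
\end{lemma}
\begin{proof}
Take the $H$-restricted solution, and let $\mu=\max_{i\ne j}|E_{ij}|/\Lambda_{ij}$. On $H$, this ratio is at most $3/2$ by \eqref{eq:kkt} and \eqref{eq:noise}. Let $\{j,k\}\notin H$. If $\Lambda_{jk}>3/(5q)$, then
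\[
|E_{jk}|\le\frac1{6q}+\frac1{10q}<\frac49\Lambda_{jk}.
\]
Otherwise, expanding \eqref{eq:sep} and using \eqref{eq:alpha} gives
\[
|E_{jk}|\le\Big(\frac3{17}+\frac3{29}+\frac3{17}\cdot\frac3{29}\Big)\mu\Lambda_{jk}\le0.3\,\mu\Lambda_{jk}.
\]
It follows that $\mu\le3/2$, and then that $|E_{jk}|\le0.45\Lambda_{jk}$ off $H$. By \eqref{eq:noise}, $|W_{jk}-\hat R_{jk}|<\Lambda_{jk}$ off $H$, so the restricted solution solves \eqref{eq:std}.
\end{proof}

\begin{lemma}[Decay and Error]\label{lem:decay}
The solution $K$ of \eqref{eq:std} satisfies $\|K-\Omega\|_{\max}\le2\|E\|_{\max}$, and $q^{\dist(j,k)-1}\Lambda_{jk}\le2\|E\|_{\max}$ for every $\{j,k\}\in\cG(K)$.
\end{lemma}
\begin{proof}
We have $K-\Omega=-KE\Omega$, with $\|K\|_\infty\le18/17$ and $\|\Omega\|_\infty\le30/29$. This gives the first claim. For $\{j,k\}\notin G$, the same identity reads
\[
K_{jk}=-K_{jj}\Omega_{kk}\big[(I-\hat B)E(I-B)^\top\big]_{jk}.
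\]
If $K_{jk}\ne0$, then $\sign(K_{jk})E_{jk}\geq\Lambda_{jk}/2$ by \eqref{eq:kkt} and \eqref{eq:noise}. So, whether or not $K_{jk}$ vanishes, the bracket multiplied by $\sign(E_{jk})$ is nonpositive. Hence
\[
|E_{jk}|\le\big|[\hat BE+EB^\top-\hat BEB^\top]_{jk}\big|\qquad\text{for }\{j,k\}\notin G.
\]
Let $\mu'=\max_{i,j}q^{\dist(i,j)}|E_{ij}|$. By Lemma~\ref{lem:apriori}, the last display gives $q^{\dist(j,k)}|E_{jk}|\le0.3\mu'$ off $G$. Thus $\mu'$ is either zero or attained on $G$, and $\mu'\le q\|E\|_{\max}$. The second claim follows because $|E_{jk}|\geq\Lambda_{jk}/2$ on $\cG(K)$.
\end{proof}

We can now prove Theorem~\ref{thm:confine}.
\begin{proof}
\textbf{Step 1: the good event.}
Let $\omega=\sqrt{2/\pi}$. Apply the Bernstein and Hoeffding inequalities \citep[Theorems 2.8.1 and 2.6.2]{vershynin2018} to $\bm{x}_i\bm{x}_j/(\sigma_i\sigma_j)$ and $|\bm{x}_i|/\sigma_i$, and take a union bound. For a universal $c_1$ and large enough $c_0$, with probability at least $1-d^{2-\tau}$,
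\[
\|\hat R-R\|_{\max}\le c_1\sqrt{\frac{\tau\log d}{n}},\qquad \frac{\hat\sigma_i}{\sigma_i},\ \frac{\hat\omega_i}{\omega\sigma_i}\in[0.97,1.03]\quad\text{for all }i .
\]
This event does not involve $\delta$ or $\lambda$. On it, $\Lambda_{ij}/\Lambda^\ast_{ij}\in[0.9,1.1]$, where $\Lambda_{ij}^\ast=\lambda/(\sigma_i\sigma_j)$ for the graphical lasso, and
\[
\Lambda^\ast_{ij}=\omega(w_i+w_j)+w_iw_j,\qquad w_i=\delta/\sigma_i,
\]
for the perturbed estimator. The lower bounds on $\delta$ and $\lambda$ then imply \eqref{eq:noise}.

\noindent\textbf{Step 2: part (i).}
We apply Lemma~\ref{lem:dual} with the separators of Lemma~\ref{lem:graph}.

For the graphical lasso, take $H=G_L^{\max}$. Every $a\in A$ has $\sigma_a\geq\max(\sigma_j,\sigma_k)/L$. Hence $\Lambda^\ast_{aj},\Lambda^\ast_{ak}\le L\Lambda^\ast_{jk}$ and $\Lambda^\ast_{ab}\le L^2\Lambda^\ast_{jk}$, which suffices because $1.1/0.9<3$.

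For the perturbed estimator, take $H=G_L^{\min}$ and $\bar w=\max(w_j,w_k)$. Every $a\in A\cup\{j,k\}$ has $w_a\le L\bar w$. We need only consider pairs with $0.9\,\omega\bar w\le\Lambda_{jk}\le1/(5L)$, and for these $L\bar w/\omega\le\pi/9$. For distinct $a,b\in A\cup\{j,k\}$, we obtain
\[
\Lambda_{ab}\le1.1\,\omega L\bar w\Big(2+\frac\pi9\Big)\le\frac{1.1}{0.9}\Big(2+\frac\pi9\Big)L\Lambda_{jk}\le q\Lambda_{jk}.
\]

\noindent\textbf{Step 3: parts (ii) and (iii).}
By \eqref{eq:kkt}, \eqref{eq:noise} and Lemma~\ref{lem:apriori}, $\|E\|_{\max}\le\min\{1,\frac32\max_{i\neq j}\Lambda_{ij}\}$. For the perturbed estimator, treating $\delta\le\sigma_{\min}$ and $\delta>\sigma_{\min}$ separately gives $\|E\|_{\max}\le5\delta/\sigma_{\min}$, while $\Lambda_{jk}\geq\delta/\sigma_{\max}$. For the graphical lasso, $\|E\|_{\max}\le2\lambda/\sigma_{\min}^2$ and $\Lambda_{jk}\geq0.9\lambda/\sigma_{\max}^2$. Lemma~\ref{lem:decay} completes the proof.
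\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
Put $\ell_{ij}=\sigma_i^{-1}+\sigma_j^{-1}$ for the perturbed estimator and $\ell_{ij}=\sigma_i^{-1}\sigma_j^{-1}$ for the graphical lasso. We first pass to a deterministic limit problem. Reductions of this kind are standard \citep{knight2000,yuan2007,xie2026}, and we prove the version that we need.

\begin{lemma}[Limit Problem]\label{lem:limit}
Fix $\Sigma$ and assume \eqref{eq:tuning}. There is exactly one symmetric matrix $U$ such that $Z=-RUR$ satisfies
\begin{equation}\label{eq:limitkkt}
Z_{ii}=0,\qquad |Z_{ij}|\le\ell_{ij},\qquad Z_{ij}=\begin{cases}\ell_{ij}\,\sign(\Omega_{ij})&\text{on }G,\\ \ell_{ij}\,\sign(U_{ij})&\text{on }\cG(U)\setminus G.\end{cases}
\end{equation}
Denote this pair by $(U^\ast,Z^\ast)$. With probability tending to one, the estimator has the signs of $\Omega$ on $G$, and its graph contains $\cG(U^\ast)$ and no pair with $|Z^\ast_{ij}|<\ell_{ij}$.
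\end{lemma}
\begin{proof}
The conditions \eqref{eq:limitkkt} characterize the minimizer of the strongly convex function
\begin{equation}\label{eq:limit}
\frac12\tr(URUR)+\sum_{i\ne j}\ell_{ij}\big\{\sign(\Omega_{ij})U_{ij}+\mathbb{I}(\Omega_{ij}=0)|U_{ij}|\big\},
\end{equation}
where $\mathbb{I}$ is the indicator function. Let $\varepsilon_n=\sqrt{2/\pi}\,\delta_n$ for the perturbed estimator and $\varepsilon_n=\lambda_n$ for the graphical lasso. Then $\Lambda_{ij}/\varepsilon_n\to\ell_{ij}$ and $(\hat R-R)/\varepsilon_n\to0$ in probability. By passing to subsequences, we may assume that the convergence is almost sure.

By \eqref{eq:kkt}, $Z_n=(W-R)/\varepsilon_n$ is bounded. Hence $K\to\Omega$, and $U_n=(K-\Omega)/\varepsilon_n=-KZ_n\Omega$ is bounded. By \eqref{eq:kkt} again, every limit point of $(U_n,Z_n)$ satisfies $Z=-RUR$ and \eqref{eq:limitkkt}. So $(U_n,Z_n)\to(U^\ast,Z^\ast)$, and the claims follow from \eqref{eq:kkt}.
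\end{proof}

For a graph $H\supseteq G$ and signs $s\in\{\pm1\}^H$, let $U^{H,s}$ be the symmetric matrix with graph in $H$ for which $Z^{H,s}=-RU^{H,s}R$ has zero diagonal and equals $s_{ij}\ell_{ij}$ on $H$. It exists and is unique because $\tr(URUR)$ is a positive definite quadratic form. Note that $U^\ast=U^{H,s}$ for $H=G\cup\cG(U^\ast)$ and some $s$.

We now prove Theorem~\ref{thm:sharp}. We use the fact that a real-analytic function on $\mathcal{P}_G$ that is nonzero at one point is nonzero almost everywhere. The entries of $R$ are real-analytic in $\Theta\in\mathcal{P}_G$.

\begin{proof}
\textbf{Part (i).}
Let $\star=\min$ for the perturbed estimator and $\star=\max$ for the graphical lasso. Fix a graph $H\supseteq G$, signs $s$, and a pair $\{i,j\}\in G^\star\setminus H$, named so that $\nu_i\geq\nu_j$. We claim that, for almost every model,
\begin{equation}\label{eq:blowup}
|Z^{H,s}_{ij}|/\ell_{ij}\to\infty\qquad\text{as }t\to\infty .
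\end{equation}

The matrix $Z^{H,s}$ is linear in $\ell$, and each weight is a sum of powers of $t$. Thus
\[
Z^{H,s}_{ij}=\sum_pf_p(\Theta)\,t^p
\]
is a finite sum over distinct real exponents, with coefficients that are analytic on $\mathcal{P}_G$. Write $\deg$ for the largest exponent of $t$ in a weight. It suffices to find $p>\deg\ell_{ij}$ and one point of $\mathcal{P}_G$ at which $f_p\ne0$.

Take a path of $G$ from $i$ to $j$ as in \eqref{eq:graphs}. Let $b$ be its first vertex, starting from $i$, that is adjacent to $j$ in $H$. The vertex preceding $j$ has this property and $i$ does not, so $b$ is an interior vertex. Therefore $\nu_b<\star(\nu_i,\nu_j)$, and for both estimators
\[
\deg\ell_{bj}>\deg\ell_{ij}.
\]

Consider the model in which the variables along the path from $i$ to $b$ form a Markov chain with adjacent correlations $1/2$, and all other variables are independent of these and of each other. Its precision matrix lies in $\mathcal{P}_G$. The set $A$ of neighbors of $j$ in $H$ separates $j$ from $i$, and $b$ is its only vertex on the chain. So in this model $R_{AA}=I$, $\bm{\alpha}_j(R)=\bm{0}$, and $\bm{\alpha}_i(R)=R_{ib}\bm{e}_b$ with $R_{ib}\ne0$. Identity \eqref{eq:seplin} gives
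\[
Z^{H,s}_{ij}=R_{ib}\,s_{bj}\,\ell_{bj}\qquad\text{for all }t .
\]
Hence $f_p\ne0$ at this point for $p=\deg\ell_{bj}$, which proves \eqref{eq:blowup}.

There are finitely many choices of $H$, $s$ and $\{i,j\}$. So for almost every model and all large $t$, no $U^{H,s}$ with $G^\star\not\subseteq H$ satisfies \eqref{eq:limitkkt}. Therefore $G^\star\subseteq G\cup\cG(U^\ast)$, and Lemma~\ref{lem:limit} applies.

\noindent\textbf{Part (ii).}
Combine part (i) with Theorem~\ref{thm:confine}(i), taking $L=1$ and letting $\tau=\tau_n\to\infty$ slowly enough.

\noindent\textbf{Part (iii).}
Minimize \eqref{eq:limit} subject to $\cG(U)\subseteq G^{\max}$. Then $Z=-RUR$ satisfies \eqref{eq:limitkkt} on the diagonal and on $G^{\max}$. Let $\mu=\max_{i\ne j}|Z_{ij}|/\ell_{ij}$. For $\{j,k\}\notin G^{\max}$, take the separator $A$ of Lemma~\ref{lem:graph}. Since the exponents are distinct, $\nu_a>\max(\nu_j,\nu_k)$ for all $a\in A$. So $\ell_{aj}$, $\ell_{ak}$ and $\ell_{ab}$ are $o(\ell_{jk})$ as $t\to\infty$, for $a,b\in A$. The coefficients in \eqref{eq:seplin} do not depend on $t$, and therefore $|Z_{jk}|\le\mu\ell_{jk}/2$ for large $t$.

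It follows that $\mu\le1$ and that $|Z_{jk}|<\ell_{jk}$ off $G^{\max}$. Thus $U=U^\ast$, and Lemma~\ref{lem:limit} gives $\cG(\check C)\subseteq G^{\max}$ eventually. Part (i) gives equality.
\end{proof}

\section{Proofs of Theorem~\ref{thm:elim} and Corollary~\ref{cor:criterion}}
In this appendix $w_k=t^{-\nu_k}$. Thus $\ell_{jk}=w_j+w_k$, and $w_j=o(w_k)$ for $j<k$ as $t\to\infty$. By \eqref{eq:graphs}, a vertex $j<k$ lies in $P_k$ exactly when some path of $G$ joins it to $k$ through vertices larger than $k$.

\begin{lemma}[Properties of the Filled Graph]\label{lem:fill}
The following statements hold.
\begin{itemize}
\item[(a)] $P_k\cup\{k\}$ is a clique of $G^{\min}$.
\item[(b)] If $j\in P_k$ and $\{j,k\}\notin G$, then $j,k\in P_m$ for some $m>k$.
\item[(c)] $[R\bm{g}_k]_j=0$ for $j<k$. In particular, $\bm{g}_m^\top R\bm{g}_k=0$ for $m\ne k$.
\end{itemize}
\end{lemma}
\begin{proof}
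For (a), concatenate two such paths at $k$. For (b), let $m$ be the smallest interior vertex of such a path. For (c), the first vertex smaller than $k$ on any path of $G$ starting at $k$ lies in $P_k$. So $P_k$ separates $k$ from every other $j<k$, and the Markov property applies. For $j\in P_k$, (c) is the definition of $\bm{\beta}_k$.
\end{proof}

We first prove Theorem~\ref{thm:elim}.
\begin{proof}
\textbf{Step 1: the exceptional set.}
Fix $k$, a set $N$ with $P_k\subseteq N\subseteq\{1,\ldots,k-1\}$, and $\bm{z}\in\{\pm1\}^N$. Put $\bm{\gamma}=-R_{NN}^{-1}\bm{z}$, and define $V$ from $\bm{\gamma}$ as in \eqref{eq:V}. We claim that, for almost every model,
\begin{equation}\label{eq:generic}
[R\bm{\gamma}]_j^2\ne1\quad(j<k,\ j\notin N),\qquad V_{ij}\ne0\quad(i\in P_k\cup\{k\},\ j\in N,\ i\ne j).
\end{equation}
All of these quantities are analytic on $\mathcal{P}_G$, so one example suffices for each. At $R=I$, we have $[R\bm{\gamma}]_j=0$ for $j\notin N$ and $V_{kj}=-z_j$ for $j\in N$. For $i\in P_k$, take a Markov chain with correlations $1/2$ along a path from $k$ to $i$ through vertices larger than $k$, with all other variables independent. Then $R_{NN}=I$ and $\bm{\beta}_k=R_{ik}\bm{e}_i$, so $V_{ij}=R_{ik}z_j\ne0$. From now on, we assume \eqref{eq:generic} for all of the finitely many triples $(k,N,\bm{z})$.

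\noindent\textbf{Step 2: the output of the procedure.}
We show by downward induction that $P_k\subseteq Q_k$ and $\cG(V_k)=F_k$. Let $j\in P_k$. By Lemma~\ref{lem:fill}(b), the pair $\{j,k\}$ lies in $G$ or in $F_m$ for some $m>k$. So it has a sign before step $k$, and $P_k\subseteq Q_k$.

The optimality conditions of \eqref{eq:lasso} give $\bm{\gamma}_k=-R_{N_kN_k}^{-1}\bm{z}$, where $z_j=s_{jk}$ on $Q_k$ and $z_j=\sign([\bm{\gamma}_k]_j)$ on $N_k\setminus Q_k$. They also give $|[R\bm{\gamma}_k]_j|\le1$ for the other $j<k$. The inclusion $\cG(V_k)\subseteq F_k$ is clear from \eqref{eq:V}, and \eqref{eq:generic} gives equality. This completes the induction.

For $j\in N_k\setminus Q_k$, we have $[V_k]_{jk}=[\bm{\gamma}_k]_j$, so step $k$ sets $s_{jk}=z_j$. In terms of the final signs $s$, we have shown that
\begin{equation}\label{eq:gamma}
[R\bm{\gamma}_k]_j=-s_{jk}\quad(j\in N_k),\qquad |[R\bm{\gamma}_k]_j|<1\quad(j<k,\ j\notin N_k).
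\end{equation}
The pairs that end with a sign form the graph $H=\bigcup_kF_k\supseteq G^{\min}$. The neighbors of $k$ in $H$ that are smaller than $k$ form the set $N_k$, where $N_1=\emptyset$. We will verify that $U=U^{H,s}$ and $Z=Z^{H,s}$ satisfy \eqref{eq:limitkkt} for large $t$.

\noindent\textbf{Step 3: decoupling.}
There are scalars $c_k$ and vectors $\bm{u}_k$ supported on $N_k$ such that
\[
U=\sum_{k=1}^dU_k,\qquad U_k=\theta_k^{-1}\big(\bm{g}_k\bm{u}_k^\top+\bm{u}_k\bm{g}_k^\top+2c_k\bm{g}_k\bm{g}_k^\top\big).
\]
Indeed, $U_k$ is supported on the leading $k\times k$ block, and $\cG(U_k)\subseteq F_k\subseteq H$. Its $k$th column, $\theta_k^{-1}(\bm{u}_k+2c_k\bm{g}_k)$, can be any vector supported on $N_k\cup\{k\}$. So the columns of $U$ can be matched successively for $k=d,\ldots,1$.

By Lemma~\ref{lem:fill}(c),
\[
UR\bm{g}_k=\bm{u}_k+2c_k\bm{g}_k+\sum_{m>k}\theta_m^{-1}(\bm{u}_m^\top R\bm{g}_k)\,\bm{g}_m .
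\]
Multiplying by $-R$ and using Lemma~\ref{lem:fill}(c) again gives
\begin{equation}\label{eq:decouple}
Z_{jk}-\sum_{a\in P_k}[\bm{\beta}_k]_aZ_{ja}=-[R\bm{u}_k]_j\quad(j<k),\qquad \bm{g}_k^\top Z\bm{g}_k=-2\theta_kc_k .
\end{equation}

\noindent\textbf{Step 4: leading terms.}
For $j\in N_k$ and $a\in P_k$, either $j=a$ or $\{j,a\}\in H$, so $Z_{ja}=o(w_k)$. Also, $Z_{jk}/w_k\to s_{jk}$ for $j\in N_k$. The first equation in \eqref{eq:decouple}, restricted to $N_k$, and the equalities in \eqref{eq:gamma} give $\bm{u}_k/w_k\to\bm{\gamma}_k$. The second equation gives
\[
\frac{\theta_kc_k}{w_k}\to\sum_{a\in P_k}[\bm{\beta}_k]_as_{ak}=-\bm{\beta}_k^\top R\bm{\gamma}_k=-[R\bm{\gamma}_k]_k,
\]
where we used $\bm{g}_k^\top R\bm{\gamma}_k=0$. By induction on $k$, \eqref{eq:decouple} also shows that the leading $k\times k$ block of $Z$ is $O(w_k)$. We conclude that
\begin{equation}\label{eq:leading}
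\frac{\theta_kU_k}{w_k}\to V_k,\qquad \frac{Z_{jk}}{\ell_{jk}}\to-[R\bm{\gamma}_k]_j\quad(j<k).
\end{equation}

\noindent\textbf{Step 5: optimality.}
By \eqref{eq:gamma} and \eqref{eq:leading}, $|Z_{jk}|<\ell_{jk}$ off $H$ for large $t$. Now let $\{i,j\}\in H\setminus G$, and let $k$ be the largest index with $\{i,j\}\in F_k$. The pair receives its sign at step $k$, so $s_{ij}=\sign([V_k]_{ij})\neq 0$. The terms $U_m$ with $m>k$ vanish at $(i,j)$, and those with $m<k$ are $o(w_k)$. Hence $\sign(U_{ij})=s_{ij}$ for large $t$. So \eqref{eq:limitkkt} holds, and Lemma~\ref{lem:limit} gives $\cG(\widetilde C)=H$ eventually.

By Lemma~\ref{lem:fill}(a), $H=G^{\min}$ if and only if $N_k=P_k$ for all $k$. Finally, assume \eqref{eq:nodewise}, and suppose that $N_m=P_m$ for all $m>k$. Then $Q_k=P_k$. The vector $-R_{P_kP_k}^{-1}(s_{jk})_{j\in P_k}$ satisfies the optimality conditions of \eqref{eq:lasso}, so $N_k=P_k$.
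\end{proof}

We next prove Corollary~\ref{cor:criterion}.
\begin{proof}
Assume \eqref{eq:criterion}. Take $H=G$, $s=\sign(\Omega)$, $N_k=P_k$, and $\bm{\gamma}_k=-R_{P_kP_k}^{-1}\sign(\Omega_{P_kk})$. Then $F_k\subseteq H$ by Lemma~\ref{lem:fill}(a), and \eqref{eq:gamma} holds. Steps 3 and 4 use nothing else, and they give $|Z_{jk}|<\ell_{jk}$ off $G$ for large $t$. There are no signs to check on $H\setminus G$, so Lemma~\ref{lem:limit} applies to every model.

Conversely, for almost every model, Theorem~\ref{thm:elim} shows that $G$ is selected eventually only if $G^{\min}=G$ and $N_k=P_k$ for all $k$. In that case, \eqref{eq:gamma} is the second condition in \eqref{eq:criterion}.
\end{proof}

\section{Proof of Theorem~\ref{thm:separation}}
\begin{proof}
\textbf{Part (i).}
Let $w_i=t^i$ and $Z=Z^{G,\sign(\Omega)}$. A covariance matrix $W$ that is Markov on the path satisfies
\[
W_{ik}=\prod_{j=i}^{k-1}W_{j,j+1}\Big/\prod_{j=i+1}^{k-1}W_{jj}\qquad(i<k).
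\]
Differentiate this identity along $W=(\Omega+\varepsilon U^{G,\sign(\Omega)})^{-1}$ at $\varepsilon=0$. Since $Z$ has zero diagonal, we obtain for $k\geq i+2$
\[
|Z_{ik}|\le0.9\sum_{j=i}^{k-1}(w_j+w_{j+1})\le0.9\Big(w_i+w_k+\frac{2w_k}{t-1}\Big)\le0.9\cdot\frac{21}{19}\,\ell_{ik}<\ell_{ik}.
\]
Lemma~\ref{lem:limit} gives the claim.

\noindent\textbf{Part (ii).}
Rescaling leaves $\hat R$ unchanged. For any rescaling and any $\lambda>0$, the graphical lasso is problem \eqref{eq:std} with $\Lambda_{ij}=1/(u_iu_j)$ for some positive numbers $u_i$. Put
\[
r_j=\hat R_{j,j+1},\qquad \xi_j=\hat R_{j-1,j+1}-r_{j-1}r_j .
\]

Let $X_j\in\mathbb{R}^n$ collect the observations of variable $j$, with $n\geq2$. Then $\xi_j$ has the sign of the inner product of $X_{j+1}$ with the projection of $X_{j-1}$ orthogonal to $X_j$. Given $X_1,\ldots,X_j$, this inner product is a centered nondegenerate Gaussian variable. So the signs of $\xi_2,\ldots,\xi_{d-1}$ are independent and uniform. With probability $1-(63/64)^m$, at least one of the $m$ consecutive blocks of eight variables has $\xi_j>0$ at all six of its interior vertices. Label such a block $1,\ldots,8$. We show that $G$ cannot then be selected, provided that all $r_j$ are within a small fixed distance of $R_{j,j+1}$. The probability of this last event tends to one.

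Suppose $\cG(K)=G$. Since $W$ has unit diagonal and is Markov on the path,
\[
K_{j,j+1}=-\frac{W_{j,j+1}}{1-W_{j,j+1}^2},\qquad W_{j-1,j+1}=W_{j-1,j}W_{j,j+1}.
\]
By \eqref{eq:kkt}, $r_j=\sign(W_{j,j+1})(|W_{j,j+1}|+\Lambda_{j,j+1})$. As $r_j>0$, this gives $W_{j,j+1}=r_j-\Lambda_{j,j+1}>0$, that is,
\begin{equation}\label{eq:y1}
y_j:=r_ju_ju_{j+1}>1 .
\end{equation}
For $2\le j\le7$, the inequalities $\hat R_{j-1,j+1}-W_{j-1,j+1}\le\Lambda_{j-1,j+1}$ and $\xi_j>0$ give
\[
r_{j-1}\Lambda_{j,j+1}+r_j\Lambda_{j-1,j}-\Lambda_{j-1,j}\Lambda_{j,j+1}\le\Lambda_{j-1,j+1}.
\]
After multiplication by $u_{j-1}u_j^2u_{j+1}$, this becomes
\begin{equation}\label{eq:y2}
y_{j-1}+y_j\le u_j^2+1 .
\end{equation}

By \eqref{eq:y1} and \eqref{eq:y2}, both $y_{j-1}$ and $y_j$ are less than $u_j^2$. Taking $j=2,4,3$ in turn, we get $u_2>r_2u_3$, $u_4>r_3u_3$ and $u_3>r_3u_4$. Substituting the first two inequalities into \eqref{eq:y2} at $j=3$ gives $(r_2^2+r_3^2-1)u_3^2<1$. The third then gives
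\[
u_4^2<\frac{1}{r_3^2(r_2^2+r_3^2-1)}<2,
\]
because $0.81\times0.62>1/2$. By symmetry, $u_5^2<2$. Hence $y_4<2r_4<1$, which contradicts \eqref{eq:y1}.
\end{proof}

\end{document}
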